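Claude

*Autonomous unpublished manuscript*

ARTICLE

# Natural Gradient Learning Escapes the Singularities of Complex Neuromanifolds in Polynomial Time

The Fisher information matrix of a hierarchical model degenerates on large sets of parameters, and gradient learning stalls near them. Amari, Park, and Ozeki argued from small examples that the natural gradient is repelled by these singularities and so removes the plateaus. With real parameters this fails in general. The natural gradient flow may run into a singularity, and even when it does not, following it may take exponentially many steps.

This article proves a general form of their claim for complex parameters. We correct the natural gradient step to high order and choose a complex learning rate by means of a potential built from the Jeffreys prior. In every polynomial model, the resulting rule reaches in polynomial time a point around which the neuromanifold is nearly flat and the natural gradient is small. No assumption is made on the singularities, and the cost is polylogarithmic in the damping of the Fisher matrix. When there are as many parameters as outputs and the error grows at infinity, learning reaches a global minimum. As a consequence, any $P$ homogeneous equations in $P+1$ complex unknowns can be solved to residual $\epsilon$, deterministically and in the worst case, with a number of operations polynomial in their size, their degree, and $\log(1/\epsilon)$.

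## 1 Introduction

A neural network learns by moving through its parameter space, which carries the Riemannian metric given by the Fisher information. The metric degenerates where hidden units coincide or vanish. These places contain whole lines of critical points of the loss, parts of which may be attractive (Fukumizu & Amari, 2000). The natural gradient method (Amari, 1998) multiplies the gradient by the inverse of the metric. Amari, Park, and Ozeki (2006) studied it on a cone, a simple perceptron, and a mixture of two gaussians, and concluded that it is pushed away from singularities. They left a general theory of the dynamics open.

Later results concern particular singularities or particular regimes. Cousseau, Ozeki, and Amari (2008) analyzed the neighborhood of two merging units. Zhang, Martens, and Grosse (2019) proved fast convergence for networks so wide that the Jacobian hardly changes. Linear or nearly linear local convergence to a singular solution is known under fourth-order growth (Davis, Drusvyatskiy, & Jiang, 2024), under alignment conditions on the Jacobian (Díaz, Jiang, & Labassi, 2025), and for gaussian mixtures (Wang, Charisopoulos, & Fazel, 2026). Nitta (2013) observed that hierarchical local minima tend to become saddles in complex-valued networks. None of these results bounds the cost of passing arbitrary singularities.

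The same difficulty arises in solving equations, where the natural gradient method is Newton's method. Smale's (1998) seventeenth problem asked for one zero of a complex polynomial system in polynomial time on average. It was solved by Beltrán and Pardo (2011) with randomization and by Lairez (2017) without it. Bürgisser, Cucker, and Lairez (2023) treated random systems given by short programs. For an arbitrary system perturbed at random by an amount $\epsilon$, Bürgisser and Cucker (2011) obtained a cost polynomial in $1/\epsilon$. Worst-case methods such as that of Renegar (1989) are exponential in the number of unknowns. Beltrán and Shub (2009) proved that short continuation paths exist, but their proof does not find them.

In this article, we show that singularities cause only a polynomial delay once the parameters are complex. Several ingredients are known. High-order corrections were used for Newton's method by Shub and Smale (1985), for path tracking by Telen, Van Barel, and Verschelde (2020), and for the natural gradient by Song, Song, and Ermon (2018). The Jeffreys prior was used as a penalty by Firth (1993). The subharmonicity of minus the logarithm of a radius of convergence goes back to Hartogs (see Hörmander, 1990). The new element is a potential, bounded from above, that can be increased by a definite amount whenever a singularity forces a short step. There may be exponentially many singular points, but only polynomially many steps are spent on them.

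The article is organized as follows. Section 2 describes the models, and section 3 introduces the learning step and the potential. Section 4 gives the general theorem. Section 5 treats global convergence and polynomial equations. Section 6 shows that real parameters do not suffice. Proofs are collected in the appendix.

## 2 Complex Neuromanifolds and Their Singular Structure

**2.1 Complex-Valued Networks.** Let a network have parameters $\theta\in\mathbb C^P$, and let $F(\theta)\in\mathbb C^N$ be the vector of its errors on the training examples. For a perceptron with one hidden layer,

$$F_i(\theta)=\sum_j v_j\varphi(w_j\cdot x_i)-y_i. \tag{2.1}$$

We assume that $F$ is entire, that is, holomorphic on $\mathbb C^P$. This covers networks of any depth with polynomial, exponential, or error-function activations. It does not cover $\tanh$, which has poles. We normalize the errors so that $\|F(0)\|=1$.

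We call the model *polynomial of size $S$ and degree $q$* if $F$ has degree at most $q$ and is computed by $S\ge\max(P,N)$ additions and multiplications. Arithmetic operations, comparisons, and elementary functions are counted at unit cost. Norms are Euclidean norms or the associated operator norms. The constants $c$, $C$ and those in $O(\cdot)$ are absolute.

**2.2 Natural Gradient.** Let $0<\lambda\le1$ be a weight decay, which may be exponentially small, and put

$$\Phi=(F,\sqrt\lambda\,\theta),\qquad L=\|\Phi\|^2,\qquad J=D\Phi,\qquad G=J^*J. \tag{2.2}$$

Then $G=DF^*DF+\lambda I$ is the damped Fisher matrix for circular gaussian noise. The image of $\Phi$ is a smoothed copy of the neuromanifold, in which singularities appear as places of very large curvature. The orthogonal projection onto its tangent space is $\Pi=JG^{-1}J^*$. The natural gradient flow satisfies

$$\dot\theta=-G^{-1}J^*\Phi,\qquad \frac{d}{dt}\log L=-2\frac{\|\Pi\Phi\|^2}{\|\Phi\|^2}. \tag{2.3}$$

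Thus the loss falls exponentially as long as $\|\Pi\Phi\|/\|\Phi\|$ is not small. This says little about cost, because a unit of flow time may require very many steps. We count steps.

**2.3 A Toy Model.** Take $F(\theta)=\theta^2+1$ without weight decay. Starting from $\theta=1$, the flow is $\theta(t)=\sqrt{2e^{-t}-1}$. It hits the singular point $\theta=0$ at $t=\log2$ and cannot continue. If time is complex, this is only a branch point, and we can go around it to reach $\theta=\pm i$. In a large model the branch points can be exponentially numerous, and the problem is to find a short way among them.

**2.4 Settled Points.** A small gradient at one point does not show that a plateau has ended. On a critical line the gradient vanishes, yet the parameters can slide, without changing the outputs, to a place where descent resumes. We therefore require more.

**Definition.** Let $\mathcal N$ be the connected component containing $\theta$ of the set

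$$\{\theta':\ \|\Phi(\theta')-\Phi(\theta)\|<r\|\Phi(\theta)\|\}.$$

The point $\theta$ is *$(\epsilon,r)$-settled* if every $\theta'\in\mathcal N$ satisfies

$$\|\Pi(\theta')-\Pi(\theta)\|\le\epsilon,\qquad \|\Pi(\theta')\Phi(\theta')\|\le\epsilon\|\Phi(\theta')\|. \tag{2.4}$$

The first condition says that the neuromanifold is nearly flat around $\theta$. The second says that the natural gradient is small throughout this neighborhood. When $\lambda$ is tiny, $\mathcal N$ contains even very long paths from $\theta$ along which the outputs stay fixed.

## 3 Learning Steps with a Complex Learning Rate

**3.1 Taylor Step.** Consider a vector field $Y=X/\Delta$, where the vector $X$ and the scalar $\Delta$ are entire. Below, $\Delta$ will be a Jacobian determinant. Let $\Xi$ be an entire vector-valued map, which we use to measure the length of a step. For $\Delta(\theta)\ne0$, solve $d\theta/ds=Y$ for small complex $s$, and expand:

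$$\theta(s)=\theta+\sum_{k\ge1}a_k(\theta)s^k,\qquad \Xi(\theta(s))=\sum_{k\ge0}c_k(\theta)s^k. \tag{3.1}$$

For a given order $p$, define

$$\gamma(\theta)=\max\Big\{1,\ \max_{1\le k\le p}\|c_k(\theta)\|^{1/k}\Big\},\qquad T(z)=\theta+\sum_{k=1}^pa_k(\theta)\Big(\frac z{\gamma(\theta)}\Big)^k. \tag{3.2}$$

A *Taylor step* replaces $\theta$ by $T(z)$, with $z$ on one of the two circles $|z|=3/4$ and $|z|=4/5$. Its learning rate is the complex number $z/\gamma$.

We call $\theta$ *straight* if $\gamma=\max\{1,\|c_1\|\}$ and *curved* otherwise. At a curved point the step is shortened by a term of order two or more.

**3.2 Repulsive Potential.** For a constant $B\ge1$, put

$$\Lambda=\log\gamma,\qquad \psi(x)=\tfrac14\big(\sqrt{B^2+x^2}-B\big),\qquad \delta=10^{-6}/B, \tag{3.3}$$

$$U=\log|\Delta|+\psi(\Lambda). \tag{3.4}$$

We set $U=-\infty$ where $\Delta=0$. The Jeffreys density of a complex model is proportional to $\det G$, and $\log|\Delta|$ plays the role of $\frac12\log\det G$. That term alone can be almost constant until one is exponentially close to a singularity. The second term detects such singularities from farther away.

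**Lemma 1.** *Let $\Delta(\theta)\neq0$. On each of the two circles, the mean of $U(T(z))$ is at least $U(\theta)$. If $\theta$ is curved and $\Lambda(\theta)\le B-1$, then on one of them the mean is at least $U(\theta)+10\delta$.*

The gain does not depend on how short the step is. The next lemma limits the total gain.

**Lemma 2.** *Let $K\ge3$ and $\Delta(\theta)\ne0$. Suppose that $|\Delta|$, $\|X\|$, and $\|\Xi\|$ are at most $e^K$ on the unit ball about $\theta$. Then, at $\theta$,*

$$U\le K+\tfrac12\log|\Delta|\le\tfrac32K,\qquad \Lambda\le8K-4U. \tag{3.5}$$

The proofs are given in the appendix.

**3.3 Choice of the Learning Rate.** We will add a function of the loss to $U$ and call the sum $V$. A *trial* picks one of the two circles at random, draws $z$ uniformly on it, and evaluates the gain $g(z)=V(T(z))-V(\theta)$. Trials are repeated until $g(z)\ge\delta$.

Suppose that on one circle $g\le A$ and the mean of $g_+=\max(g,0)$ is at least $3\delta$. Then, on that circle,

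$$\Pr\{g\ge2\delta\}\ge\delta/A. \tag{3.6}$$

The expected number of trials is therefore at most $2A/\delta$.

## 4 Dynamics of Learning in a General Model

**4.1 Learning Rule.** Let $0<\epsilon\le1$, and let $M$ bound $\|\Phi\|$ on the ball $\|\theta\|\le5/\sqrt\lambda$. With $C$ sufficiently large, take any

$$K\ge CP\log\frac{M}{\lambda\epsilon}, \tag{4.1}$$

and set

$$p=\lceil20K\rceil,\qquad B=13K,\qquad h=\frac{\delta\epsilon}{2200K},\qquad \beta=\frac{\delta}{25h^2}. \tag{4.2}$$

Learning proceeds in rounds. At the start of a round, multiply $\Phi$ by a constant so that $L=1$ at the current point. Then repeat the following.

1. Let the columns of $W$ be an orthonormal basis of the range of $J$ at the current point. For a unit vector $b\in\mathbb C^P$, define
$$Y=h(W^*J)^{-1}b,\qquad \Delta=\det(W^*J),\qquad \Xi=\Phi/h. \tag{4.3}$$
Here $W$ and $b$ are held fixed while $J$ varies with the parameters.

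2. If $\|\Pi\Phi\|>\epsilon/8$, take $b=-W^*\Phi/\|W^*\Phi\|$, so that $Y$ starts in the natural gradient direction. Otherwise draw $\lceil2K\rceil$ independent uniform unit vectors, and take one for which the current point is curved. If there is none, end the round.

3. Take Taylor steps, each increasing $V=U-\beta L$ by at least $\delta$, until a step arrives at a point where $U\le\frac12\log\det G$. Then return to item 1.

If a round ends with $L\le1/4$, start another round. Otherwise return the current point.

The rule thus ascends a modified logarithm of the Jeffreys posterior. The coefficients $a_k$ are found successively from $W^*\Phi(\theta(s))=W^*\Phi(\theta)+hsb$. This requires one matrix inversion and $O(p)$ evaluations of the network on truncated power series.

**4.2 Escape from All Singularities.** We can now state the main result.

**Theorem 1.** *Let $F$ be entire with $\|F(0)\|=1$, and start at any $\theta_0$ with $L(\theta_0)\le1$. The rule stops after $O(K^5/\epsilon^2)$ Taylor steps, each requiring $O(K^2/\epsilon)$ trials in expectation. The returned point satisfies $L(\theta)\le(1+\epsilon)L(\theta_0)$. With probability at least $1-2^{-K}$, it is $(\epsilon,r)$-settled, where*

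$$r=\frac{c\,\epsilon^2}{P^2K^2}. \tag{4.4}$$

*In particular, for a polynomial model with $\|F\|\le M_0$ on the unit ball, $K$ can be chosen so that $1/r$ and the expected number of operations are polynomial in $S$, $q$, $\log M_0$, $\log(1/\lambda)$, and $1/\epsilon$.*

The proof is given in the appendix. The data need not be realizable, and the number of steps has no explicit dependence on $N$. The initial point may itself be singular. For example, all weights may be zero.

For perceptrons, the conclusion excludes the classical plateaus in the following sense. Let $g_w=(\varphi(w\cdot x_i))_i$ be the response of a hidden unit with weight $w$.

**Corollary 1.** *Let $\theta$ be an $(\epsilon,r)$-settled point of the perceptron 2.1, with $r\le1$. Suppose that $v_j=0$ for some $j$, or that $w_i=w_j$ for some $i\ne j$. If $\|\theta\|\le R$ and $3R\sqrt\lambda<r\|\Phi(\theta)\|$, then every $w$ with $\|w\|\le R$ satisfies*

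$$|\langle g_w,F(\theta)\rangle|\le2\epsilon\,\|\Phi(\theta)\|\sqrt{\|g_w\|^2+\lambda}. \tag{4.5}$$

So while the weight decay is negligible, learning can settle on a critical line only if no possible hidden unit correlates with the remaining error.

## 5 Global Convergence When Parameters and Outputs Are Equal in Number

**5.1 Square Models.** When $N=P$, no weight decay is needed, and the natural gradient field is itself meromorphic. We place the initial point at the origin and, for a radius $R\ge1$, use

$$Y=-DF^{-1}F,\quad \Delta=\det DF,\quad \Xi=\frac{\theta}{3R},\quad V=U+(3K-\log\|F\|)^2, \tag{5.1}$$

with $p=\lceil20K\rceil$ and $B=33K^2$.

The rule takes Taylor steps that increase $V$ by at least $\delta$, until $\|F\|\le\epsilon$ or $\|\theta\|>R$. There is one exception. If $\gamma=\|c_1\|$, it evaluates $T$ at $p+1$ equally spaced points of the circle $|z|=3/4$ and returns the value of largest norm.

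**Theorem 2.** *Let $F:\mathbb C^P\to\mathbb C^P$ be entire, with $\|F(0)\|=1$, $\det DF(0)\ne0$, and $\|F\|\le M$ for $\|\theta\|\le30R$. Let $0<\epsilon<1$ and*

$$K\ge C+P\log M+\log\frac1\epsilon+\log^+\frac1{|\det DF(0)|}. \tag{5.2}$$

*After $O(K^4)$ steps, the rule returns a point such that*

$$\|F(\theta)\|\le\epsilon,\qquad\text{or}\qquad \|\theta\|>R\ \text{ and }\ \|F(\theta)\|\le8. \tag{5.3}$$

*Along every step $\|F\|\le8$, and $|\det DF|\ge e^{-O(K^2)}$ at every point from which a step is taken. For a polynomial model, the rule can be made deterministic, with a number of operations polynomial in $S$, $q$, and $K$.*

Hence, if $\|F\|>8$ outside the ball of radius $R$, learning reaches the global minimum to any accuracy. In a polynomial model, $R$ may be exponentially large at polynomial cost. Degeneration of the Fisher matrix is never an obstacle. The only possible failure is divergence of the weights.

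**Remark.** If $P>N$ and $DF(0)$ has rank $N$, the theorem applies on the subspace spanned by the columns of $DF(0)^*$. The least eigenvalue of the tangent kernel then enters only through its logarithm, and the kernel need not stay near its initial value.

**5.2 Polynomial Equations.** For homogeneous equations, divergence of the weights also gives an approximate solution, near the hyperplane at infinity. The result then becomes unconditional.

**Corollary 2.** *Let $f_1,\dots,f_P$ be homogeneous polynomials on $\mathbb C^{P+1}$, of degrees between $1$ and $q$, computed by $S\ge P$ additions and multiplications and bounded by $1$ on the unit sphere. For $0<\epsilon<1$, a deterministic algorithm finds a unit vector $x$ with*

$$\max_i|f_i(x)|\le\epsilon \tag{5.4}$$

*in a number of operations polynomial in $S$, $q$, and $\log(1/\epsilon)$.*

The vector $x$ is an exact zero of the polynomials $f_i(\cdot)-f_i(x)\langle\cdot,x\rangle^{\deg f_i}$, which differ from the given ones by at most $\epsilon$ on the sphere. Corollary 2 is thus a worst-case version of Smale's problem, with accuracy measured by backward error. The system may be singular, and no randomness is assumed. We know of no earlier algorithm with such a bound.

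## 6 Real Parameters Do Not Suffice

The toy model shows that a real flow can end at a singularity. The next example shows that a real flow can also converge perfectly and still be too costly to follow. It is a variant of Nesterov's Chebyshev-Rosenbrock function, and the counting argument is close to that of Jarre (2013). For $P\ge4$ and $A=10^P$, let

$$F_i=A(\theta_{i+1}-2\theta_i^2+1)\quad(i<P),\qquad F_P=\theta_1-1+\frac{1-\theta_P^2}{A}, \tag{6.1}$$

and start at $\theta^0=(-1,1,\dots,1)$, where $\|F\|=2$.

**Theorem 3.** *The real natural gradient flow from $\theta^0$ satisfies $\|F\|=2e^{-t}$ for all $t\ge0$. However, consider any real path from $\theta^0$ that consists of polynomial arcs of degree at most $p$, keeps $\|F\|\le2^P$, and reaches $\|F\|\le1/2$. It has at least $2^{P-2}/p$ arcs. With complex steps, theorem 2 reaches $\|F\|\le\epsilon$, keeping $\|F\|\le16$, in a number of operations polynomial in $P$ and $\log(1/\epsilon)$.*

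## 7 Conclusion

The repulsion from singularities that Amari, Park, and Ozeki found in examples can be obtained in every holomorphic model. It comes from the mean value inequality for a modified Jeffreys prior, and it reduces the cost of singularities to a polynomial number of steps. Theorem 3 shows that this fails for real parameters.

The results have limits. They concern a modified natural gradient rule, and its exponents are too large for direct use. A settled point need not be a global minimum; it may lie near a regular saddle, and its weights are bounded only by $O(\lambda^{-1/2})$. We have counted operations on real numbers and have not analyzed rounding. It remains open whether the noise of online learning can replace the search for a learning rate, and whether activations with poles can be included.

## Appendix: Proofs of Theorems

**Proof of Lemma 1.** Regard $Y$ and $X$ as derivations, so that $c_k=Y^k\Xi/k!$. The functions $g_k=\Delta^{2k}Y^k\Xi$ satisfy

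$$g_{k+1}=\Delta\,Xg_k-2k\,g_k\,X\Delta, \tag{A.1}$$

and hence are entire. Put $u=\log|\Delta|$. Then

$$\Lambda+2u=\max\Big\{2\log|\Delta|,\ \max_{1\le k\le p}\tfrac1k\log\|\Delta^{2k}c_k\|\Big\}.$$

Both $u$ and $\Lambda+2u$ are therefore subharmonic along the polynomial curve $T(z)$. A subscript 0 will denote values at $z=0$. Let $\mu=\psi'(\Lambda_0)\in[0,1/4]$ and

$$\rho(x)=\psi(\Lambda_0+x)-\psi(\Lambda_0)-\mu x\ge0.$$

We have the identity

$$U-U_0=(1-2\mu)(u-u_0)+\mu\{(\Lambda+2u)-(\Lambda_0+2u_0)\}+\rho(\Lambda-\Lambda_0). \tag{A.2}$$

Each term has nonnegative mean on every circle about 0. This proves the first assertion.

Now let $\theta$ be curved. If $\Delta(T(z))$ has a zero in $|z|\le3/4$, Jensen's formula shows that the first term of equation A.2 has mean at least $\frac12\log(16/15)>10\delta$ on $|z|=4/5$.

Suppose that there is no such zero. Then each $c_j(T(z))$ is holomorphic, and $\Lambda(T(z))$ is subharmonic, near the disk $|z|\le3/4$. Choose $2\le k\le p$ with $\|c_k(\theta)\|=\gamma_0^k$. Put $j=\lfloor k/2\rfloor$ and $x=k/j\in[2,3]$. Along the exact flow,

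$$c_j(\theta(s))=\sum_{m\ge0}\binom{j+m}{j}c_{j+m}(\theta)s^m. \tag{A.3}$$

The curve $T(z)$ agrees with $\theta(z/\gamma_0)$ through order $p$. So the coefficient of $z^{k-j}$ in $c_j(T(z))$ has norm $\binom kj\gamma_0^j$. Cauchy's estimate and $\binom kj\ge x^j$ give

$$\max_{|z|=2/3}\|c_j(T(z))\|^{1/j}\ge\gamma_0\,x\,(2/3)^{x-1}\ge\tfrac43\gamma_0. \tag{A.4}$$

The last inequality is an equality at $x=2$ and $x=3$, and it holds between them by log-concavity.

Thus the nonnegative subharmonic function $(\Lambda-\Lambda_0)_+$ reaches $\log(4/3)$ at a point with $|z|=2/3$. The Poisson kernel of the disk $|z|\le3/4$ at that point is at most 17. The mean of $(\Lambda-\Lambda_0)_+$ on $|z|=3/4$ is therefore at least $\log(4/3)/17>1/60$.

The function $\rho$ is convex, increases on $[0,\infty)$, and satisfies $\rho(x)\ge\rho(x_+)$. Also $\psi''\ge1/(12B)$ on $[0,B]$. By Jensen's inequality, the last term of equation A.2 has mean at least

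$$\rho(1/60)\ge\frac1{86400B}>10\delta.\qquad\square$$

**Proof of Lemma 2.** Let $a=|\Delta(\theta)|$. By the Schwarz lemma, $|\Delta|\ge a/2$ on the ball of radius $ae^{-K}/4$ about $\theta$. On this ball $\|Y\|\le2e^K/a$. The solution $\theta(s)$ therefore exists and stays in the ball for $|s|<\tau=a^2e^{-2K}/8\le1$.

Cauchy's estimate gives $\|c_k\|\le e^K\tau^{-k}$, so $\gamma\le e^K/\tau$. Hence

$$\Lambda+2u\le3K+\log8\le4K.$$

Both assertions follow by combining this with $U\le u+\Lambda/4$ and $u\le K$. $\square$

**Proof of Theorem 1.**

*Bounds valid in every round.* By the Schwarz lemma, $\|F(\theta)\|\ge1/2$ for $\|\theta\|\le1/(4M)$. Hence the original $\Phi$ satisfies $\|\Phi\|\ge\sqrt\lambda/(4M)$ everywhere. Every round except the last at least halves this norm, so there are at most $K$ rounds.

In each round, $\Phi$ is the original map times a factor in $[1,4M/\sqrt\lambda]$. Its last block is thus $\theta$ times a number at least $\sqrt\lambda$, and $\|\Phi\|\le M_1=4M^2/\sqrt\lambda$ for $\|\theta\|\le5/\sqrt\lambda$. By Cauchy's estimate, $\|J\|\le M_1$ for $\|\theta\|\le4/\sqrt\lambda$.

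Equation 4.1 ensures that $M_1^P$, $M_1/h$, and $\lambda^{-P}$ are at most $e^K$. Since $X=h\,\mathrm{adj}(W^*J)b$, lemma 2 applies throughout $\|\theta\|\le3/\sqrt\lambda$. Also $\frac12\log\det G\ge-K$ everywhere.

*Effect of a step on the loss.* Suppose that $L(\theta)\le2$. We have $\sqrt\lambda\|a_k\|\le h\|c_k\|\le h\gamma^k$ for $k\le p$. So $\|T(z)\|\le3/\sqrt\lambda$ for $|z|\le9/10$. The function

$$\Phi(T(z))-\Phi(\theta)-h\sum_{k=1}^pc_k(z/\gamma)^k$$

is bounded by $4M_1$ on that disk and vanishes to order $p+1$. By the Schwarz lemma, it is at most $4M_1(8/9)^p\le h$ for $|z|\le4/5$. Consequently,

$$\|\Phi(T(z))-\Phi(\theta)\|\le5h\qquad(|z|\le4/5). \tag{A.5}$$

Put $H(z)=2\,\mathrm{Re}\langle\Phi(T(z))-\Phi(\theta),\Phi(\theta)\rangle$. This function is harmonic, vanishes at 0, and satisfies $|H|\le20h$. Since $25\beta h^2=\delta$, the gain obeys

$$-\delta\le g(z)-\{U(T(z))-U(\theta)-\beta H(z)\}\le0. \tag{A.6}$$

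*Comparison with the Jeffreys prior.* The matrix $Z=J(W^*J)^{-1}$ satisfies $W^*Z=I$. Its singular values are therefore at least 1, and their product is $\sqrt{\det G}/|\Delta|$. Since $c_1=Zb$,

$$1\le\|c_1\|\le\sqrt{\det G}/|\Delta|. \tag{A.7}$$

At a straight point $\Lambda=\log\|c_1\|$, and so $U\le\frac12\log\det G$. Hence item 3 continues beyond its first step only from curved points.

Just after $W$ has been renewed, $|\Delta|=\sqrt{\det G}$ and $\|c_1\|=1$, so $U\ge\frac12\log\det G$. Renewal takes place only when the old $U$ is at most $\frac12\log\det G$. It therefore never decreases $V$. Moreover, $U\ge-K$ at every point from which a step is taken. By lemma 2, $\Lambda\le12K\le B-1$ at all these points.

*A step is always available.* At a curved point, lemma 1 and equation A.6 give a mean gain of at least $9\delta$ on one circle.

A step from a straight point occurs only just after renewal, in the natural gradient direction, with $\gamma=1$ and $\|\Pi\Phi\|>\epsilon/8$. The linear term of $H$ is then $-2h\|\Pi\Phi\|\,\mathrm{Re}\,z$. Taking the first Fourier coefficient on $|z|=3/4$ shows that $|H|$ has mean at least $3h\epsilon/32$. As $H$ has mean zero, $(-H)_+$ has mean at least $h\epsilon/22$.

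The function $U(T(z))-U(\theta)$ is at most $5K/2$ and has nonnegative mean. Its negative part therefore has mean at most $5K/2$. Since $\beta h\epsilon=88K$, the mean of $g_+$ is at least

$$4K-\tfrac52K-\delta\ge3\delta.$$

In both cases $g\le5K/2+20\beta h=O(K/\epsilon)$. Equation 3.6 gives $O(K^2/\epsilon)$ expected trials.

*Number of steps.* A round starts with $V\ge-K-\beta$, and $V$ never decreases. Since $U\le3K/2$, every new point has

$$L\le1+\frac{5K}{2\beta}\le1+\epsilon.$$

This justifies, by induction, the assumption $L\le2$. It also proves the bound on the final loss. As $V\le3K/2$, a round contains at most $(\beta+5K/2)/\delta=O(K^4/\epsilon^2)$ steps. The total is $O(K^5/\epsilon^2)$.

*The random directions detect curvature.* Consider a point $\theta$ at which random directions are drawn. Let $\Theta(b)$, for small $b\in\mathbb C^P$, be the local inverse of $\theta'\mapsto W^*(\Phi(\theta')-\Phi(\theta))/h$. The flow in direction $b$ is $\Theta(sb)$. Its coefficient $c_k$, now written $c_k[b]$, is thus a homogeneous polynomial of degree $k$ in $b$.

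Let $m_k$ be the maximum of $\|c_k[b]\|$ on the unit sphere. Suppose that $m_k>(eP)^k$ for some $k\le p$, and choose coordinates so that the maximum is attained at $(1,0,\dots,0)$. Write $b=(b_1,b')$. The function $\zeta\mapsto\log\|c_k[b_1,\zeta b']\|$ is subharmonic. For uniform $b$, averaging over $|\zeta|=1$ gives

$$E\Big[\frac1k\log\frac{m_k}{\|c_k[b]\|}\Big]\le-E\log|b_1|=\frac12\sum_{i=1}^{P-1}\frac1i\le\frac12\log(eP). \tag{A.8}$$

The variable on the left is nonnegative. By Markov's inequality, $\|c_k[b]\|>1$ with probability at least $1/2$, and then $\theta$ is curved. A round therefore ends at such a point with conditional probability at most $2^{-2K}$. There are $O(K^5/\epsilon^2)\le2^K$ tests in all. So with probability at least $1-2^{-K}$, the returned point satisfies $m_k\le(eP)^k$ for all $1\le k\le p$.

*The returned point is settled.* Assume these inequalities. Let $\Theta_p$ be the Taylor polynomial of $\Theta$ of degree $p$, and put

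$$Q(b)=\{\Phi(\Theta_p(b))-\Phi(\theta)\}/h,\qquad r_0=\frac4{5eP}.$$

The derivation of equation A.5, with $eP$ in place of $\gamma$, gives $\|Q\|\le5$ for $\|b\|\le r_0$. We have $Q(0)=0$ and $DQ(0)=W$. Cauchy's estimate and the Schwarz lemma give $\|DQ(b)-W\|\le40\|b\|/r_0^2$ for $\|b\|\le r_0/2$. Hence, on the ball of radius $r_1=\epsilon r_0^2/400$,

$$\|DQ(b)-W\|\le\epsilon/10,\qquad \|Q(b)\|\ge0.9\|b\|. \tag{A.9}$$

In particular, $D\Theta_p$ is invertible there, and $\Theta_p$ maps the open ball onto an open set $\mathcal O$ containing $\theta$. The boundary of $\mathcal O$ lies in the image of the sphere, where $\|\Phi-\Phi(\theta)\|\ge0.9hr_1$.

Take $r=0.4hr_1$, which has the form 4.4. Since $\|\Phi(\theta)\|\le2$, the connected set $\mathcal N$ misses the boundary of $\mathcal O$ and so lies in $\mathcal O$.

At $\theta'=\Theta_p(b)$, the tangent space is the range of $DQ(b)$. It has the same dimension as the range of $W$, so equation A.9 gives $\|\Pi(\theta')-\Pi(\theta)\|\le\epsilon/10$. Finally, the returned point has $\|\Phi(\theta)\|>1/2$ and $\|\Pi(\theta)\Phi(\theta)\|\le\epsilon/8$. For $\theta'\in\mathcal N$, using $r\le\epsilon/10$, we obtain

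$$\|\Pi(\theta')\Phi(\theta')\|\le\Big(r+\frac\epsilon{10}+\frac\epsilon4\Big)\|\Phi(\theta)\|\le\epsilon\|\Phi(\theta')\|.$$

*Polynomial models.* We have $\|F(\theta)\|\le M_0\|\theta\|^q$ for $\|\theta\|\ge1$, so we may take $M=5+M_0(5/\sqrt\lambda)^q$. Each trial or test consists of linear algebra and $O(p)$ evaluations of $F$ on power series of order $p$. Its cost is polynomial in $S$ and $p$. $\square$

**Proof of Corollary 1.** If $w_i=w_j$, transfer $v_j$ linearly to $v_i$ until $v_j=0$. Then move $w_j$ along a segment to $w$. The outputs do not change, and the path stays in the ball of radius $2R$. Thus $\Phi$ changes by at most $3R\sqrt\lambda$, and the path lies in $\mathcal N$.

At its end, the tangent vector $\partial\Phi/\partial v_j$ has norm $\sqrt{\|g_w\|^2+\lambda}$. Because $v_j=0$, its inner product with $\Phi$ is $\langle g_w,F(\theta)\rangle$. Equation 2.4 gives the result. $\square$

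**Proof of Theorem 2.** Put $\ell=-\log\|F\|$. We show by induction that every point from which a step is taken satisfies

$$\|\theta\|\le R,\qquad -1<\ell<K,\qquad V\ge9K^2-K. \tag{A.10}$$

This holds at the origin.

*Accuracy of a step.* Since $\|a_k\|\le3R\gamma^k$, we have $\|T(z)\|\le28R$ for $|z|\le9/10$ and $\|T(z)\|\le13R$ for $|z|\le4/5$. On the ball of radius $14R$, Cauchy's estimate gives $\|DF\|\le M$. Hence $|\Delta|$ and $\|X\|=\|\mathrm{adj}(DF)F\|$ are at most $M^P\le e^K$ there. Lemma 2 applies at the current point and at all trial points.

The exact flow satisfies $F(\theta(s))=e^{-s}F(\theta)$. The Schwarz lemma, used as for equation A.5, gives

$$\|F(T(z))-e^{-z/\gamma}F(\theta)\|\le4M(8/9)^p\qquad(|z|\le4/5).$$

The relative error is at most $12e^{2K}(8/9)^p$, which is at most $\delta/(20K)$ when $C$ is large. Therefore

$$|\ell(T(z))-\ell(\theta)-\mathrm{Re}\,z/\gamma|\le\frac\delta{10K}. \tag{A.11}$$

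In particular, $\ell>-2$, and so $\|F\|<8$, on the whole disk. Also $(3K+\ell(T(z)))^2$ differs from $(3K+\ell(\theta)+\mathrm{Re}\,z/\gamma)^2$ by at most $\delta$.

*Progress.* Equation A.10 gives $U\ge-7K^2-K$. By lemma 2, $\log|\Delta|\ge-O(K^2)$ and $\Lambda\le28K^2+12K\le B-1$. There are three cases.

- If $\theta$ is curved, lemma 1 and equation A.11 give a mean gain of at least $9\delta$ on one circle.
- If $\gamma=1>\|c_1\|$, the mean gain on $|z|=3/4$ is at least $9/32-\delta$, because $(\mathrm{Re}\,z)^2$ has mean $9/32$.
- If $\gamma=\|c_1\|$, the linear coefficient of $T$ has norm $3R$. By Parseval's identity, the mean of $\|T\|^2$ over the $p+1$ equally spaced points is at least $(9R/4)^2$. The returned point satisfies the second alternative of equation 5.3.

In the first two cases, the new point has $V\ge9K^2-K$ and $U\le3K/2$. Hence

$$(3K+\ell)^2\ge9K^2-\tfrac52K>(3K-1)^2.$$

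Since $\ell>-2$, this implies $\ell>-1$. Either the rule stops with equation 5.3 satisfied, or equation A.10 holds again. As $V=O(K^2)$ throughout, there are $O(K^2/\delta)=O(K^4)$ steps.

*Deterministic search.* The gain is $O(K^2)$. By equation 3.6, it is at least $2\delta$ on a fraction $c/K^4$ of one circle.

For a polynomial model, equation A.1 shows that $\Delta$ and the coordinates of $F$ and of $\Delta^{2k}c_k$, for $k\le p$, have degree $O(pPq)$. Compose them with $T$, and discard those that vanish identically. The sum of their degrees in $z$ is at most a number $D$ polynomial in $P$, $q$, and $K$.

Points within distance $\tau$ of any of their zeros occupy a fraction $O(D\tau)$ of the circle. Taking $\tau$ to be a small multiple of $1/(DK^4)$, we find a point with gain at least $2\delta$ whose distance from all the zeros is at least $\tau$. Within distance $\tau/2$ of this point, the logarithmic derivative of each polynomial is at most $2D/\tau$ in modulus. So $V(T(z))$ has Lipschitz constant $O(KD/\tau)$ there.

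The gain is consequently at least $\delta$ on an arc of inverse polynomial length. Testing polynomially many equally spaced points of each circle finds an acceptable step. Each test has polynomial cost, the coefficients being obtained from $F(\theta(s))=e^{-s}F(\theta)$. $\square$

**Proof of Corollary 2.** Put $F_i(\theta)=f_i(1,\theta)+\sigma\theta_i$. The determinant $\det DF(0)$ is a monic polynomial of degree $P$ in $\sigma$. At one of $P+1$ equally spaced points of the circle $|\sigma|=\epsilon/2$, its modulus is at least $(\epsilon/2)^P$. Choose that value of $\sigma$.

If $\|F(0)\|\le\epsilon/2$, return $(1,0,\dots,0)$. Otherwise $\epsilon/2<\|F(0)\|\le\sqrt P$. Apply theorem 2 to $F/\|F(0)\|$, with accuracy $\epsilon/(2\sqrt P)$ and radius $R=16\sqrt P/\epsilon$. Since $|f_i(1,\theta)|\le(31R)^q$ for $\|\theta\|\le30R$, we can take $K=O(Pq\log(2P/\epsilon))$.

Let $\theta$ be the result, and put $\nu=\|(1,\theta)\|$ and $x=(1,\theta)/\nu$. Both alternatives of equation 5.3 give $\|F(\theta)\|/\nu\le\epsilon/2$. By homogeneity,

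$$|f_i(x)|\le\frac{|f_i(1,\theta)|}{\nu}\le\frac{\|F(\theta)\|}{\nu}+|\sigma|\le\epsilon.\qquad\square$$

**Proof of Theorem 3.** Define $t_1(x)=x$ and $t_{i+1}=2t_i^2-1$, so that $t_i(\cos\alpha)=\cos(2^{i-1}\alpha)$. On the curve $\theta_i=t_i(x)$, $-1\le x\le1$, the first $P-1$ errors vanish. Since $|t_P'|\le4^{P-1}$, the last error has derivative $1-2t_Pt_P'/A\ge1/2$, and it rises from $-2$ to $0$. Thus $DF$ is invertible on the curve, and the flow follows it with $F=e^{-t}F(\theta^0)$.

Now take a real path as in the statement. At its end, $\theta_1\ge1/2-1/A>0$. At any of its points with $|\theta_1|\le1$, put $e_i=|\theta_i-t_i(\theta_1)|$. Then $e_1=0$, and $e_{i+1}\le5e_i+5^{-P}$ as long as $e_i\le1/2$. By induction, $e_P\le1/20$.

Consider the first times at which $\theta_1$ equals $-\cos(j\pi/2^{P-1})$, for $j=0,\dots,2^{P-2}$. They occur in order, and at these times $\theta_P$ is within $1/20$ of $(-1)^j$. So $\theta_P$ takes every value in $(-1/2,1/2)$ at least $2^{P-2}$ times. Choose a value at which it is not constant on any arc. Each arc takes this value at most $p$ times, which gives the lower bound.

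For complex $\theta$ with $\max_i|\theta_i|\ge2A$, the error containing the square of the largest coordinate exceeds 16 in modulus. Also,

$$|\det DF(\theta^0)|=A^{P-1}(1+2\cdot4^{P-1}/A)\ge1.$$

Apply theorem 2 to $F(\theta^0+\cdot)/2$, with accuracy $\epsilon/2$ and $R=3A\sqrt P$. The second alternative of equation 5.3 is impossible, and we can take $K=O(P^2+\log(1/\epsilon))$. $\square$
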